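# Stereotype-Proof Affirmative Action

Claude

*Autonomous unpublished manuscript*

## Abstract

Employers who expect a group to be less qualified screen it more strictly, which can lower its return to skill and confirm the expectation. Coate & Loury (1993) asked whether affirmative action eliminates such stereotypes, and showed that a hiring quota may not. We determine what can be done in their model by a regulator who observes only the hiring rate of each group. No system of quotas, fines, subsidies or lotteries tied to an employer's own hiring rates removes all discriminatory equilibria while keeping the fair ones. A rule on wages does. Adapting the construction behind lookahead counterfactual fairness (Zuo et al., 2024), it makes the reward for being hired in each group proportional to the hiring rate of the *other* group. This rule, *payroll parity*, needs no knowledge of tests, beliefs, costs or profits. It uses the smallest wage differential that works in every economy, and together with a small hiring floor it can be budget balanced. With forward-looking workers, it closes the qualification gap exponentially fast along every equilibrium path. We also treat competitive wages and multiple skill levels.

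## 1 Introduction

Screening in hiring, lending and admissions shapes the population being screened, because people acquire skills only when they expect the skills to be recognized. As Arrow (1973) observed, two identical groups can therefore settle at different qualification rates, each confirming what employers believe about it. The standard model of these self-fulfilling stereotypes is due to Coate & Loury (1993). It also underlies much work on the long-term effects of machine learning (Hu & Chen, 2018; Liu et al., 2020; Somerstep et al., 2024).

Requiring equal standards would remove the stereotype, but a regulator rarely sees the evidence on which employers act. Coate and Loury therefore studied a requirement that can be verified: equal hiring rates. They found that it admits *patronizing* equilibria. Employers lower the standard for the group they think less of, and the lower standard discourages that group from investing.

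This leaves open whether any other policy with the same information does better. The later remedies we know of give the regulator more to work with, such as a version of the employer's signal (Craig & Fryer, 2017), control over investment costs (Liu et al., 2020), or the employer's beliefs (Zhu, 2023).

We answer the question with an idea of Zuo et al. (2024). To equalize an individual's future status in the factual and counterfactual worlds, they use a predictor whose slope in each world is proportional to the status in the other world, up to a common constant. Their predictor requires the structural equations. In the Coate–Loury model the groups are identical in advance, so each group is an observable counterfactual of the other. We accordingly scale the wage of each group by the hiring rate of the other. The signal distribution, which the regulator does not know, then enters only through an inequality that holds for every test.

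We call a policy *stereotype-proof* if it leaves no discriminatory equilibrium in any economy, and *neutral* if it preserves the fair equilibria. The results are the following.

- No neutral regulation of an employer's own hiring rates is stereotype-proof, even with arbitrary payments and randomization (Theorem 4.1).
- Payroll parity is stereotype-proof and has neutral, budget-balanced versions (Theorem 5.1). We characterize all stereotype-proof wage rules, and payroll parity is the boundary case (Theorem 5.2).
- With forward-looking workers, the gap decays at least at the rate of workforce turnover. One version achieves this without affecting the leading group (Theorem 5.3).
- The rule extends to competitive wages and many skill levels (Theorem 5.4). If the skills of hired workers are observed, it extends to group-specific tests and arbitrary employers (Theorem 6.1).

## 2 Related Work

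Fang & Moro (2011) and Onuchic (2022) survey statistical discrimination. Besides the quota, Coate & Loury (1993) discuss fixed subsidies to workers or employers. Our transfers respond to hiring rates and vanish when those rates agree. Moro & Norman (2004) introduce competitive wages. Kim & Loury (2018) introduce forward-looking workers and show that a group with a poor reputation can be trapped whatever its expectations. Quotas do eliminate discrimination in some other models, based on search (Gu & Norman, 2020) or costly attention (Echenique & Li, 2022). Lundberg (1991) studies enforcement through group wage outcomes when employers choose how to comply.

The closest results are those of Zhu (2023) and Craig & Fryer (2017). Zhu assumes that employers' beliefs are machine generated and verifiable, and ends discrimination with constraints that depend on those beliefs. Craig and Fryer let the government observe a noisy version of the employer's signal and hire workers whom the employer rejects. Hu & Chen (2018) add a temporary labor market in which workers build individual reputations. Somerstep et al. (2024) equalize outcomes through the policy of a decision maker who anticipates the workers' response. Our main rule uses only two aggregate hiring rates.

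Beyond the idea of Zuo et al. (2024), we borrow two standard tools for the extensions: the composition formula of Karlin (1968), and the monotonicity argument used for uniqueness by Lasry & Lions (2007).

## 3 Problem Formulation

Workers belong to a group $a\in\{0,1\}$, with population shares $n_0,n_1>0$. We write $\check a$ for the other group. There are many small identical employers, and all parties are risk neutral.

### 3.1 Background: the Coate–Loury model

A worker can become qualified at a private cost $C$. The cost has the same continuous distribution function $G$ on $\mathbb R$ in both groups. We allow $G(0)>0$, so some workers may qualify without a reward.

Employers observe the group and a signal whose law depends only on qualification. They rank applicants by likelihood ratio, break ties at random, and set a standard for each group. We identify a standard with its false positive rate $t\in[0,1]$, so a smaller $t$ is stricter. Its true positive rate is $R(t)$. The curve $R$ is continuous, concave and strictly increasing, with $R(0)=0$ and $R(1)=1$. This describes any signal whose two conditional laws are mutually absolutely continuous.

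Let $\Delta(t)=R(t)-t$. An employer gains $x_q>0$ from a qualified hire and loses $x_u>0$ from an unqualified one. In a group with qualification rate $\pi$, the hiring rate and the profit are

$$\rho(t,\pi)=t+\pi\Delta(t),\qquad \Pi(t,\pi)=x_q\pi R(t)-x_u(1-\pi)t. \tag{1}$$

The hiring rate increases continuously and strictly from 0 to 1 as $t$ does. We write $\rho_a=\rho(t_a,\pi_a)$ and $\Delta_a=\Delta(t_a)$.

A hired worker of group $a$ receives a wage premium $w_a$, equal to 1 without regulation. The *incentive* to invest is $I_a=w_a\Delta_a$. An *economy* is a tuple $(R,G,x_q,x_u)$. In an *equilibrium*, the standards are optimal given $(\pi_0,\pi_1)$, and $\pi_a=G(I_a)$ for both groups.

### 3.2 Negative stereotypes

An equilibrium is *discriminatory* if $\pi_0\ne\pi_1$. It is *fair* if $\pi_0=\pi_1$ and $t_0=t_1$. A worker with cost $C$ would have status $Y'_{A\leftarrow a}=\mathbf 1\{C\le I_a\}$ in group $a$, so in equilibrium

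$$\Pr\{Y'_{A\leftarrow0}\ne Y'_{A\leftarrow1}\}=|\pi_0-\pi_1|.$$

Removing the stereotype thus makes future status counterfactually fair, which is the goal of Zuo et al. (2024).

**Example 3.1 (Three grades).** A test gives a high, middle or low grade. The probabilities are $(\frac58,\frac28,\frac18)$ for qualified workers and $(\frac18,\frac38,\frac48)$ for the others. Let $x_q=x_u=1$ and $n_0=\frac14$. Let $G=\frac17$ on $[0,\frac7{16}]$ and $G(\frac12)=\frac12$.

At $(\pi_0,\pi_1)=(\frac17,\frac12)$, employers hire the high grades of group 1. They hire nobody from group 0, where even a high grade gives posterior $\frac5{11}$. The incentives are $(0,\frac12)$, so this is a discriminatory equilibrium.

### 3.3 Policies based on hiring rates

The regulator observes hiring rates but does not know the economy. We consider two kinds of policy.

**Definition 3.1 (Hiring regulation).** A hiring regulation is a set of options. An option $o$ consists of a probability law for $(\rho_0,\rho_1)$ and a payment $T(o)\in\mathbb R$. The employer selects an option, the rates are drawn after workers invest, and the standards are set to meet them. The employer maximizes

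$$\mathbb E_o\sum_a n_a\Pi(t_a,\pi_a)-T(o),$$

and we require the maximum to be attained for all economies and beliefs. The incentives are $I_a=\mathbb E_o\Delta(t_a)$.

This covers exact quotas, tolerance bands, fines, hiring subsidies and randomized targets. It also covers mechanisms that assign rates and payments on the basis of the employer's own report, since each report selects an option.

**Definition 3.2 (Wage rule).** A wage rule is a pair of functions $w_a(\rho_0,\rho_1)\ge0$ of the market-wide hiring rates. The difference $w_a-1$ is paid to, or collected from, each hired worker of group $a$. Employers' payoffs are unchanged.

## 4 Stereotype-Proofness

**Definition 4.1.** A policy is *stereotype-proof* if no economy has a discriminatory equilibrium under it. It is *neutral* if, in every economy, every fair equilibrium of the unregulated market remains an equilibrium with the same standards and wages.

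Stereotype-proofness alone is easy to obtain. For instance, the regulator could impose a hiring rate drawn uniformly from $[0,1]$. Then $I_a=\int\Delta\,d(t+\pi_a\Delta)=\int_0^1\Delta\,dt$ for both groups, but hiring is distorted even in a market with no discrimination. The quota $\rho_0=\rho_1$ has the opposite defect: it is neutral but not stereotype-proof.

**Example 4.1 (Patronizing).** Impose the quota in Example 3.1, at the same qualification rates. Profit is concave in the common hiring rate, with slope $\frac3{10}$ just below $\frac38$ and $-\frac7{20}$ just above. Employers therefore choose $\frac38$. In group 0 they hire all high grades and half of the middle grades, giving $I_0=\frac7{16}$. The stereotype survives unchanged.

One might hope to repair the quota by offering well-chosen exceptions. The next theorem rules this out.

**Theorem 4.1 (Failure of hiring regulations).** *No neutral hiring regulation is stereotype-proof.*

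*Proof sketch.* Suppose some option lets the employer favor one group without often hiring from the bottom quarter of either group. In an economy with a weak test, the employer uses such an option and sustains a stereotype. If there is no such option, then with the test of Example 3.1 the employer chooses equal rates and patronizes. See Appendix A.1. ∎

## 5 Regulating under Payroll Parity

We now make the reward in each group proportional to the hiring rate of the other.

**Definition 5.1 (Payroll parity).** Wages satisfy payroll parity if $w_0\rho_0=w_1\rho_1$. When some workers are hired, this means $w_a=\kappa\rho_{\check a}$ for a common factor $\kappa$.

Both groups then receive the same payroll $P$ per member, and $w_a=P/\rho_a$. Three choices of $P$ are natural:

$$\text{levy: }\min(\rho_0,\rho_1),\qquad \text{balanced: }n_0\rho_0+n_1\rho_1,\qquad \text{top-up: }\max(\rho_0,\rho_1).$$

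We set $w_a=1$ if $\rho_a=0$. The balanced rule costs the regulator nothing, and the top-up rule lowers nobody's wage.

The levy always satisfies payroll parity. The other two rules need a hired worker to pay, so we combine them with a *floor* $\varepsilon$: each employer must hire at least the fraction $\varepsilon\max(\rho_0,\rho_1)$ of each group. Employers take these market-wide rates as given. The floor can be arbitrarily small, and $\varepsilon=0$ means no floor.

**Theorem 5.1 (Payroll parity is stereotype-proof).** *Let $0\le\varepsilon\le\frac12$. If employers choose optimal standards and wages satisfy payroll parity, then*

$$\pi_a<\pi_{\check a}\ \Longrightarrow\ I_a\ge I_{\check a}. \tag{2}$$

*In particular, the levy is neutral and stereotype-proof. So are the balanced and top-up rules when $\varepsilon>0$.*

*Proof sketch.* The incentive is the payroll times $\Delta_a/\rho_a$. The less qualified group faces a stricter standard, and by concavity of $R$ its ratio $\Delta_a/\rho_a$ is at least as large. If the floor binds, the wage ratio $1/\varepsilon$ outweighs any patronizing. See Appendix A.2. ∎

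Without a floor, the proof compares two groups at a time and applies to any number of groups. When the groups differ in their costs, (2) shows that the market cannot amplify the difference.

**Corollary 5.1 (Unequal costs).** *In the setting of Theorem 5.1, let the groups have cost distributions $G_0$ and $G_1$. Every equilibrium satisfies $|\pi_0-\pi_1|\le\sup_c|G_0(c)-G_1(c)|$.*

*Proof.* If $\pi_0<\pi_1$, then $\pi_1-\pi_0=G_1(I_1)-G_0(I_0)\le G_1(I_1)-G_0(I_1)$. The other case is symmetric. ∎

No smaller wage differential works in every economy.

**Theorem 5.2 (All stereotype-proof wage rules).** *A wage rule, used without a floor, is stereotype-proof if and only if*

$$w_a\rho_a\ge w_{\check a}\rho_{\check a}\qquad\text{whenever }0\le\rho_a<\rho_{\check a}<1.$$

*Proof sketch.* Sufficiency follows as in Theorem 5.1. For necessity, we realize any given pair of rates in an economy where $\Delta_a$ is almost proportional to $\rho_a$. See Appendix A.3. ∎

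Algorithm 1 states the policy as the regulator would run it.

> **Algorithm 1: Payroll parity with a floor**
>
> **Input:** population shares $n_0,n_1$ and a floor $\varepsilon\in(0,\frac12]$.
>
> 1. Require each employer to meet the floor, and record the market rates $\rho_0,\rho_1$.
> 2. Set $P=n_0\rho_0+n_1\rho_1$ (balanced) or $P=\max(\rho_0,\rho_1)$ (top-up).
> 3. Transfer $P/\rho_a-1$ to each hired worker of group $a$.

A policy should also lead the market out of an existing stereotype. In the manner of Kim & Loury (2018), let workers be replaced at rate $\lambda>0$, and let entrants foresee future incentives and discount them at rate $r>0$:

$$\dot\pi_a=\lambda\big(G(V_a)-\pi_a\big),\qquad V_a(\tau)=\int_\tau^\infty re^{-r(\sigma-\tau)}I_a(\sigma)\,d\sigma. \tag{3}$$

An *equilibrium path* solves (3) with measurable standards that are optimal at each time.

**Theorem 5.3 (Forward-looking workers).** *Under Algorithm 1, the following hold.*

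*(i) On every equilibrium path the gap never changes sign, and*
$$|\pi_1(\tau)-\pi_0(\tau)|\le e^{-\lambda\tau}\,|\pi_1(0)-\pi_0(0)|.$$

*(ii) If $R$ is strictly concave, an equilibrium path exists from every initial state.*

*(iii) If $R$ is strictly concave and the top-up rule is used, the equilibrium paths of the initially leading group are exactly its equilibrium paths without regulation.*

*Proof sketch.* If entrants in the leading group ever had the higher return $V_a$, that group would lead forever. By (2), its return could then not be higher. See Appendix A.4. ∎

The factor $e^{-\lambda\tau}$ is exactly what perfect enforcement of equal standards would give. Part (iii) shows that the leading group can remain at a high steady state while the other group rises to it.

We next relax fixed wages and binary skill. Let skill $y$ range over a finite set of reals. A worker draws costs $(C_y)$ from a law common to both groups, under which each difference $C_y-C_{y'}$, $y\ne y'$, has no atoms. A real signal $\theta$ has positive densities $f_y$ on a common support, with $f_{y'}/f_y$ nondecreasing for $y<y'$.

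The market pays group $a$ a bounded premium $q_a(\theta)\ge0$, which the regulator multiplies by $w_a$. With $Q_a(y)=\int q_af_y$, a worker chooses

$$Y_a=\arg\max_y\{w_aQ_a(y)-C_y\},$$

which is almost surely unique. In equilibrium, the law $\nu_a$ of $Y_a$ is the employers' prior. Payroll parity now refers to the mean premium $\rho_a=\sum_y\nu_a(y)Q_a(y)$.

**Theorem 5.4 (Competitive wages and many skills).** *In an equilibrium with payroll parity, $Y_0=Y_1$ almost surely in each of the following cases.*

*(i) There are two skills and $q_a(\theta)=(\alpha p_a(\theta)-\beta)_+$, where $p_a$ is the posterior probability of the higher skill and $\alpha,\beta\ge0$ are common to both groups.*

*(ii) Employers hire exactly when the posterior mean of a nondecreasing value $v(y)$ is positive, $q_a$ is the indicator of being hired, and $\nu_0,\nu_1$ are ordered by likelihood ratio.*

*Proof sketch.* Give each worker the skill that the same worker would choose in the other group. Optimality makes this swap a loss whenever the two choices differ. Payroll parity implies that the total expected loss is at most zero. See Appendix A.5. ∎

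Case (i) covers the competitive wage $\max(\beta,\alpha p)$ of Moro & Norman (2004), where the marginal products $\alpha,\beta$ are determined in equilibrium. Case (ii) says that neither group can be strictly worse than the other in the likelihood ratio order.

## 6 Skill-dependent Payroll Parity

If the test works differently in the two groups, hiring rates can conceal a stereotype.

**Example 6.1.** Qualified and unqualified workers pass a test with probabilities $(0.8,0.3)$ in group 0 and $(0.9,0.1)$ in group 1. Let $x_q=x_u$, $G(0.5)=0.4$ and $G(0.8)=0.5$. Then $(\pi_0,\pi_1)=(0.4,0.5)$ is an equilibrium in which exactly those who pass are hired. Both hiring rates are $\frac12$, so a neutral wage rule does nothing.

Suppose the regulator also learns the skills of hired workers, though nothing about rejected ones. Keep the skills and costs of Theorem 5.4, and let $Q_a(y)$ be the probability that a worker of skill $y$ in group $a$ is hired. We place no restriction on $Q_a$, so tests may differ and employers may be prejudiced or mistaken. The regulator observes $\rho_a(y)=\nu_a(y)Q_a(y)$ and sets wages $w_a(y)\ge0$. Workers maximize $w_a(y)Q_a(y)-C_y$.

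**Definition 6.1.** Wages satisfy *skill-dependent payroll parity* if $w_0(y)\rho_0(y)=w_1(y)\rho_1(y)$ for every $y$.

Applying the levy separately at each skill level is one such rule.

**Theorem 6.1.** *In every equilibrium with skill-dependent payroll parity, $Y_0=Y_1$ almost surely.*

*Proof sketch.* The bound on the loss from swapping now holds separately at each skill level. See Appendix A.5. ∎

## 7 Numerical Example

Table 1 evaluates the policies in the economy of Example 3.1, at $(\pi_0,\pi_1)=(\frac17,\frac12)$. All entries are exact. Under Algorithm 1 with $\varepsilon=\frac12$, employers hire the fraction $\frac{21}{22}$ of the high grades in group 0, so $\Delta_0=\frac{21}{44}$.

**Table 1:** Hiring rates, wages and incentives at the discriminatory state.

| Policy | $(\rho_0,\rho_1)$ | $(w_0,w_1)$ | $I_0$ | $I_1$ | State is an equilibrium |
|---|---|---|---|---|---|
| None | $(0,\ 3/8)$ | $(1,\ 1)$ | $0$ | $1/2$ | yes |
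| Quota | $(3/8,\ 3/8)$ | $(1,\ 1)$ | $7/16$ | $1/2$ | yes |
| Balanced | $(3/16,\ 3/8)$ | $(7/4,\ 7/8)$ | $147/176$ | $7/16$ | no |
| Top-up | $(3/16,\ 3/8)$ | $(2,\ 1)$ | $21/22$ | $1/2$ | no |

The quota and the top-up rule give group 0 the same payroll, $\frac38$. The quota spends part of it on middle grades, which unqualified workers obtain more often. The top-up rule spends all of it on high grades.

## 8 Conclusion

In the Coate–Loury model, hiring rates are enough information to eliminate negative stereotypes without disturbing fair equilibria. No regulation of an employer's own hiring rates achieves this. Rewarding each group in proportion to the other's hiring rate does, with the smallest possible wage differential. The rule uses group membership explicitly and, being neutral, does not select among fair equilibria.

## A Proofs

Both negative results use the following observation.

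**Lemma A.1.** *Suppose that for some $R,x_q,x_u$ and $0<\pi_0<\pi_1<1$, an optimal response of the employers gives $I_0<I_1$. Then the policy is not stereotype-proof.*

*Proof.* The employers' problem does not involve $G$. Choose a continuous $G$ with $G(I_0)=\pi_0$ and $G(I_1)=\pi_1$. ∎

### A.1 Proof of Theorem 4.1

Put $K=x_q+x_u$ and $p^*=x_u/K$. These can be chosen freely in $(0,\infty)$ and $(0,1)$. By (1),

$$\Pi=K\big[(\pi-p^*)\rho+\pi(1-\pi)\Delta\big]. \tag{4}$$

We first use neutrality. Take any $R$, and choose $t$ with $\rho(t,\frac12)=\frac12$. Let $x_u/x_q$ be a supergradient of $R$ at $t$, and let $G(\Delta(t))=\frac12$. For every $K$, the unregulated market has a fair equilibrium with rates $(\frac12,\frac12)$.

Hence an option $o_*$ with these deterministic rates is optimal. Its payment is the smallest among options with these rates, so it does not depend on $K$. Letting $K\to0$ gives $T(o_*)\le T(o)$ for every $o$. After subtracting a constant, $T(o_*)=0$ and $T\ge0$.

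For an option $o$, define

$$D=\mathbb E_o[\rho_1-\rho_0],\qquad e_a=\mathbb E_o\big(\rho_a-\tfrac34\big)_+,\qquad \Phi(o)=D-\frac{4e_0}{n_1}-\frac{4e_1}{n_0}.$$

**Case 1: $\Phi(\bar o)>0$ for some option $\bar o$.** For small $s>0$, use a test passed with probability $\frac34+s$ by qualified workers and $\frac34-s$ by the others. Set

$$\pi_0=\tfrac12-\tfrac s3,\qquad \pi_1=\tfrac12+\tfrac s3,\qquad p^*=n_0\pi_0+n_1\pi_1+\tfrac{2s}3,\qquad K=s^{-3}.$$

The pass rate in group $a$ is $h_a=\frac34+O(s^2)$. At hiring rate $\rho$,

$$\Delta_a=2s\min\Big\{\frac{\rho}{h_a},\frac{1-\rho}{1-h_a}\Big\}=\frac{8s}3\Big[\rho-4\big(\rho-\tfrac34\big)_+\Big]+O(s^3),$$

uniformly in $\rho\in[0,1]$. Substitute this into (4), using $\pi_a(1-\pi_a)=\frac14+O(s^2)$. Uniformly over options,

$$\frac1K\,\mathbb E_o\sum_an_a\Pi(t_a,\pi_a)=\frac{2s}3n_0n_1\Phi(o)+O(s^3),$$

$$I_1-I_0=\frac{8s}3(D-4e_1+4e_0)+O(s^3)\ \ge\ \frac{8s}3\Phi(o)-O(s^3).$$

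Let $o$ be optimal, and compare it with $\bar o$. Since $T(o)\ge0$ and $T(\bar o)/K=O(s^3)$, the first estimate gives $\Phi(o)\ge\Phi(\bar o)-O(s^2)$. The second then gives $I_1>I_0$ for small $s$. Lemma A.1 applies.

**Case 2: $\Phi\le0$ for all options.** Equivalently, every option satisfies

$$n_0n_1D\le4(n_0e_0+n_1e_1). \tag{5}$$

Use the test of Example 3.1, with $\pi_0=\frac12-\delta$, $\pi_1=\frac12+\delta$ and $K=1$. Let $p_0<p_1$ be the posteriors after a middle grade, and set $p^*=n_0p_0+n_1p_1$.

As $\delta\to0$, the high grade has mass tending to $\frac38$, and the high and middle grades together have mass tending to $\frac{11}{16}$. The middle and low posteriors tend to $\frac25$ and $\frac15$. Fix $\delta>0$ so small that $p_1-p_0\le\frac1{40}$ and, in both groups:

- the marginal hire at rate $\frac12$ is inside the middle grade;
- the marginal hire at rate $\frac34$ is inside the low grade;
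- the low posterior is at most $p_a-\frac1{10}$.

The profit $U_a(\rho)$ from group $a$ is concave. Its slope is the posterior of the marginal hire minus $p^*$. Therefore

$$U_a(\rho)\le U_a(\tfrac12)+(p_a-p^*)\big(\rho-\tfrac12\big)-\tfrac1{10}\big(\rho-\tfrac34\big)_+.$$

Take expectations and sum with weights $n_a$. As $T\ge0$, the gain of any option over $o_*$ is at most

$$n_0n_1(p_1-p_0)D-\tfrac1{10}(n_0e_0+n_1e_1),$$

which is nonpositive by (5). So $o_*$ is optimal.

Under $o_*$, equal rates and $\pi_0<\pi_1$ force $t_0>t_1$. Both standards lie in the middle grade, where $\Delta$ has slope $\frac23-1<0$. Hence $I_0<I_1$, and Lemma A.1 applies. ∎

### A.2 Proof of Theorem 5.1

Let $\pi_0<\pi_1$. We show that

$$\rho_0\le\rho_1\qquad\text{and}\qquad\rho_1\Delta_0\ge\rho_0\Delta_1. \tag{6}$$

**Case 1: $t_0\le t_1$.** The first inequality holds because $\rho(t,\pi)$ is nondecreasing in both arguments. By (1),

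$$\rho_1\Delta_0-\rho_0\Delta_1=\big[t_1R(t_0)-t_0R(t_1)\big]+(\pi_1-\pi_0)\Delta_0\Delta_1.$$

The bracket is nonnegative because $R$ is concave and $R(0)=0$. The last term is nonnegative because $\Delta\ge0$.

**Case 2: $t_0>t_1$.** The more lenient standard $t_0$ is feasible for group 1. Optimality of $t_1$ gives

$$x_q\pi_1\big(R(t_0)-R(t_1)\big)\le x_u(1-\pi_1)(t_0-t_1).$$

The inequality becomes strict when $\pi_1$ is replaced by $\pi_0$, so $\Pi(t_1,\pi_0)>\Pi(t_0,\pi_0)$. By concavity, every $t\in[t_1,t_0)$ is strictly better than $t_0$ for group 0. None of these can be feasible, so the floor binds: $\rho_0=\varepsilon\max(\rho_0,\rho_1)$.

Since $\rho_0\ge t_0>0$ and $\varepsilon<1$, we get $\varepsilon>0$, $\rho_0=\varepsilon\rho_1$ and $t_0\le\varepsilon$. Concavity of $\Delta$ and $\Delta(1)=0$ give

$$\Delta_0\ge\frac{1-t_0}{1-t_1}\Delta_1\ge(1-\varepsilon)\Delta_1\ge\varepsilon\Delta_1.$$

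This proves (6). It also shows that Case 2 cannot occur without a floor.

If $\rho_1=0$, both incentives vanish. Otherwise, (6) and payroll parity give

$$\rho_1I_0=w_0\rho_1\Delta_0\ge w_0\rho_0\Delta_1=w_1\rho_1\Delta_1=\rho_1I_1. \tag{7}$$

This proves (2). In an equilibrium, it would follow that $\pi_0=G(I_0)\ge G(I_1)=\pi_1$, a contradiction.

With a positive floor, the two rates are both positive or both zero, so the balanced and top-up rules satisfy payroll parity. At equal rates, all three rules give $w_0=w_1=1$ and the floor is met. They are therefore neutral. ∎

### A.3 Proof of Theorem 5.2

**Sufficiency.** Let $\pi_0<\pi_1$. By Appendix A.2, $t_0\le t_1$ and (6) holds. If $\Delta_1=0$, then $I_1=0\le I_0$. Otherwise $t_1<1$, so $\rho_0\le\rho(t_1,\pi_0)<\rho_1<1$. The hypothesis gives $w_0\rho_0\ge w_1\rho_1$, which suffices in (7). Thus $I_0\ge I_1$, and the state is not an equilibrium.

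**Necessity.** After relabeling the groups, suppose that $w_0\rho_0<w_1\rho_1$ at some $0\le\rho_0<\rho_1<1$. Choose $\eta\in(0,1)$ with

$$(1+\eta)w_0\rho_0<w_1\rho_1\qquad\text{and}\qquad(1+\eta)\rho_0<\rho_1.$$

With $k=(1-\rho_1)/2$, define

$$d_0=k(1+\eta)\rho_0,\quad d_1=k\rho_1,\quad \pi_0=\tfrac12-\delta,\quad \pi_1=\tfrac12+\delta,\quad t_a=\rho_a-\pi_ad_a.$$

Let $\Delta$ be piecewise linear through $(0,0)$, $(t_0,d_0)$, $(t_1,d_1)$ and $(1,0)$. Let $L_1,L_2,L_3$ be the slopes of $R(t)=t+\Delta(t)$. If $\rho_0=0$, the first piece is absent and all conditions on $L_1$ are dropped.

At $\delta=0$ we have $0\le t_0<t_1$, $d_0<d_1$ and $t_1+d_1<1$. If $\rho_0>0$, we also have $d_0/t_0>d_1/t_1$. Hence $L_1>L_2>1>L_3>0$. These inequalities persist for small $\delta>0$, so $R$ is admissible.

Set $x_q=1$ and $x_u=L_2$. On a piece of slope $L$, the derivative of $\Pi(\cdot,\pi_a)$ has the sign of $L-c_a$, where $c_a=L_2(1-\pi_a)/\pi_a$. For small $\delta>0$,

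$$L_1>c_0>L_2>c_1>L_3.$$

Thus $t_0$ and $t_1$ are the unique optimal standards, and they produce the given rates. Finally, $I_0=w_0d_0<w_1d_1=I_1$, so Lemma A.1 applies. ∎

### A.4 Proof of Theorem 5.3

**(i)** The floor gives $0\le I_a\le1/\varepsilon$. Hence $V_a$ is Lipschitz and $\pi_a$ is continuously differentiable. Put $x=\pi_1-\pi_0$ and $z=V_1-V_0$. By (2) and (3),

$$x(I_1-I_0)\le0,\qquad \dot z=r\big(z-(I_1-I_0)\big)\ \text{a.e.},\qquad \dot x=\lambda\big(G(V_1)-G(V_0)-x\big). \tag{8}$$

Suppose $x(\tau_0)>0$ and $z(\tau_0)>0$. As long as both remain positive, (8) gives $\dot z\ge0$ and $\dot x\ge-\lambda x$. Neither can therefore reach zero in finite time. But then $I_1\le I_0$ on $[\tau_0,\infty)$, and (3) gives $z(\tau_0)\le0$, a contradiction.

So $x>0$ implies $z\le0$, and hence $\dot x\le-\lambda x$. Symmetrically, $x<0$ implies $\dot x\ge-\lambda x$. It follows that $e^{2\lambda\tau}x(\tau)^2$ is nonincreasing. This proves the bound, and shows that $x$ stays at zero once it gets there.

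**(ii)** If $R$ is strictly concave, the unconstrained optimum $t^*(\pi)$ is unique. It is continuous by the maximum theorem and nondecreasing by Appendix A.2. The same holds for $\rho^*(\pi)=\rho(t^*(\pi),\pi)$.

An employer who must hire at least the fraction $\phi$ chooses the rate $\max(\rho^*(\pi_a),\phi)$. Since $\varepsilon<1$, the unique market outcome is

$$\rho_a=\max\{\rho^*(\pi_a),\ \varepsilon\rho^*(\pi_{\check a})\}. \tag{9}$$

Rates and standards are thus continuous in $(\pi_0,\pi_1)$. The wages are bounded, and continuous except possibly where both rates vanish. There $\Delta_a=0$. So the incentives are continuous functions $J_a(\pi_0,\pi_1)$.

Consider the paths $[0,\infty)\to[0,1]^2$ that have the given initial value and $\lambda$-Lipschitz coordinates. They form a convex set, compact under locally uniform convergence. Given such a path, compute $V_a$ from $J_a$ by (3), and define

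$$\tilde\pi_a(\tau)=e^{-\lambda\tau}\pi_a(0)+\int_0^\tau\lambda e^{-\lambda(\tau-\sigma)}G(V_a(\sigma))\,d\sigma.$$

This maps the set into itself, and is continuous by dominated convergence. The Schauder–Tychonoff theorem gives a fixed point, which is an equilibrium path.

**(iii)** Let $\pi_1(0)\ge\pi_0(0)$. By (i), $\pi_1\ge\pi_0$ at all times. By (9), group 1 always has standard $t^*(\pi_1)$ and wage 1. Its path is therefore an unregulated equilibrium path.

Conversely, fix an unregulated equilibrium path of group 1. Apply the fixed point argument to group 0 alone, with incentive $J_0(\min(\pi_0,\pi_1),\pi_1)$. This incentive is at least $I_1$ when $x>0$, and equals $I_1$ when $x\le0$. So (8) holds, and the proof of (i) gives $x\ge0$ throughout. The minimum is then always $\pi_0$, and the pair is an equilibrium path under the top-up rule. ∎

### A.5 Proofs of Theorem 5.4 and Theorem 6.1

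**Lemma A.2.** *Let $Y_a$ maximize $u_a(y)-C_y$ and have law $\nu_a$. If*

$$S:=\sum_y\big(u_0(y)-u_1(y)\big)\big(\nu_0(y)-\nu_1(y)\big)\le0,$$

*then $Y_0=Y_1$ almost surely.*

*Proof.* Adding the two optimality inequalities cancels the costs and gives

$$u_0(Y_0)-u_0(Y_1)+u_1(Y_1)-u_1(Y_0)\ge0.$$

The maximizers are almost surely unique, so the inequality is almost surely strict on $\{Y_0\ne Y_1\}$. The expectation of the left side is $S$. ∎

**Proof of Theorem 6.1.** Put $u_a(y)=w_a(y)Q_a(y)$. By hypothesis, $u_0(y)\nu_0(y)=u_1(y)\nu_1(y)=:P_y$. The term of $S$ indexed by $y$ is

$$2P_y-u_0(y)\nu_1(y)-u_1(y)\nu_0(y).$$

The two subtracted terms are nonnegative and have product $P_y^2$, so their sum is at least $2P_y$. Hence $S\le0$, and Lemma A.2 applies. ∎

**Proof of Theorem 5.4.** Label the groups so that $\nu_0(y)\nu_1(y')\ge\nu_0(y')\nu_1(y)$ for $y<y'$. This is always possible with two skills, and is assumed in case (ii). Let $m_a=\sum_y\nu_a(y)f_y$. For $\theta<\theta'$, define

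$$M=m_0(\theta)m_1(\theta')-m_0(\theta')m_1(\theta),\qquad N=q_1(\theta)q_0(\theta')-q_0(\theta)q_1(\theta').$$

Expanding $M$ gives

$$M=\sum_{y<y'}\big[\nu_0(y)\nu_1(y')-\nu_0(y')\nu_1(y)\big]\big[f_y(\theta)f_{y'}(\theta')-f_y(\theta')f_{y'}(\theta)\big]\ge0.$$

We claim that $N\ge0$. This is immediate if $q_0(\theta)=0$, so assume $q_0(\theta)>0$. The posterior increases in the likelihood ratio order, and hence stochastically, in both $\theta$ and $a$. All four values of $q$ in $N$ are therefore positive.

In case (ii) they all equal 1, so $N=0$. In case (i), let $\pi_a>0$ be the share of the higher skill, let $k_a=(1-\pi_a)/\pi_a$, and let $\ell$ be the likelihood ratio of the signal. Where it is positive,

$$q_a=\frac{(\alpha-\beta)\ell-\beta k_a}{\ell+k_a},\qquad \frac{\partial\log q_a}{\partial\ell}=\frac{\alpha-\beta}{(\alpha-\beta)\ell-\beta k_a}-\frac1{\ell+k_a}.$$

The derivative increases with $k_a$, and $k_0\ge k_1$. So $q_0/q_1$ is nondecreasing in $\ell$, which proves the claim.

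Let $\rho_{ab}=\int m_aq_b$ be the mean premium that group $a$ would receive under the schedule of group $b$. Then $\rho_{aa}=\rho_a$, and

$$\rho_{01}\rho_{10}-\rho_{00}\rho_{11}=\iint_{\theta<\theta'}MN\ge0.$$

Put $u_a=w_aQ_a$ and $P=w_0\rho_0=w_1\rho_1$. Then

$$S=2P-w_0\rho_{10}-w_1\rho_{01}\le2P-2\sqrt{w_0w_1\rho_{10}\rho_{01}}\le2P-2\sqrt{w_0\rho_{00}\,w_1\rho_{11}}=0.$$

Lemma A.2 gives $Y_0=Y_1$ almost surely. ∎
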